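\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[noend]{algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\rk}{\operatorname{rk}}
\newcommand{\test}{\textsc{Test}}
\newcommand{\measure}{\textsc{Measure}}

\newtheorem{lem}{Lemma}
\newtheorem{defn}[lem]{Definition}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{clm}[lem]{Claim}

\title{Best Arm Identification in Arbitrary Families of Ranges}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ stochastic arms and a family $\F$ of subsets of the arms, called ranges, how many samples does it take to find an $\eps$-best arm in every range with probability $1-\delta$? Tight bounds have been known for special families, such as a single range or the prefixes of an ordering (the skyline problem). We answer the question for every family. Up to absolute constants, the worst-case expected sample complexity is
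$$
\frac{1}{\eps^2}\Big(n\log\frac1\delta+H_{\lceil 1/\eps\rceil}(\F)\Big),
$$
where $H_m(\F)$ is the value of an explicit convex program determined by $\F$. We give two applications. First, quadrants in the plane can require $\Theta(n/\eps^3)$ samples for $\eps\ge1/\log n$, even when they all share a point. The hitting-set bound for intervals of (Barman et al., IJCAI'21) therefore fails in two dimensions. Second, we determine the sample complexity of finding an $\eps$-optimal basis of every matroid. This sharpens the upper bound of (Chen et al., COLT'16), which can be too large by a factor of $\log n$.
\end{abstract}

\tableofcontents

\section{Introduction}

In the PAC multi-armed bandit problem, a learner samples from $n$ unknown reward distributions, called \emph{arms}, and must name one whose mean is nearly the largest. Often one recommendation is not enough. If the arms are treatments, each type of patient may be eligible for only some of them, and a trial should end with a nearly best treatment for every type. Thus we have a known family of overlapping subsets of the arms, which we call \emph{ranges}, and we want a nearly best arm in each. Cheu, Sundaram, and Ullman~\cite{CSU17} solved this problem when the ranges are the prefixes of an ordering. Barman, Krishnamurthy, and Rahul~\cite{BKR21} extended their bound to intervals on a line. These results leave open what determines the sample complexity of a general family, even for quadrants in the plane. We determine it, up to absolute constants, for every family and in all parameters.

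Our starting point is the main idea of~\cite{CSU17}: maintain a reliable lower bound on the running maximum, discard arms that do not visibly beat it, and make the union bound depend on how many arms can raise it. For prefixes that number is $O(1/\eps)$. For a general family, counting such arms does not give the right answer. The failure probability has to be divided unevenly among the arms, in a way that depends on the data. We identify the optimal division and show how to use it without knowing the means.

\subsection{Model and Results}

The arms are numbered $1,\dots,n$. Each \emph{pull} of arm $i$ returns an independent sample from a distribution on $[0,1]$ with unknown mean $\mu_i$. We are given a family $\F$ of subsets of $[n]$. A range with one arm needs no samples, and an arm in no range is irrelevant. So we assume throughout that every range has at least two arms and every arm lies in some range. For a vector $y$, we write $\max_R y$ for $\max_{j\in R}y_j$.

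\begin{defn}[$\eps$-selection]
An \emph{$\eps$-selection} assigns to each $R\in\F$ an arm $a_R\in R$ with $\mu_{a_R}\ge\max_R\mu-\eps$. Consider algorithms that, on every instance, output an $\eps$-selection with probability at least $1-\delta$. Let $N(\F,\eps,\delta)$ be the infimum, over these algorithms, of the worst-case expected number of pulls.
\end{defn}

Estimating every mean shows that $N=O(\frac n{\eps^2}\log\frac n\delta)$. The next definition measures how much of this union bound is needed.

\begin{defn}[Promotion entropy]\label{def:H}
Let $V_m=\{0,\dots,m\}^n$. Arm $i$ \emph{leads} the range $R$ in $y\in V_m$ if $i\in R$ and $y_i>y_j$ for all other $j\in R$. It is a \emph{leader} of $y$ if it leads some range.

A \emph{promotion to $y$} is a triple $(z,i,g)$ with $z\in V_m$, $g\ge1$, and $y=z+ge_i$, such that some range is led by $i$ in $y$ but not in $z$. A \emph{schedule} is a function $t:V_m\times[n]\to[0,\infty)$ such that
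\begin{equation}\label{eq:kraft}
\sum_{\text{promotions }(z,i,g)\text{ to }y}e^{-g^2t(z,i)}\le1\qquad\text{for every }y\in V_m.
\end{equation}
The \emph{promotion entropy} of $\F$ is
$$
H_m(\F)=\min_{\text{schedules }t}\ \max_{z\in V_m}\ \sum_{i=1}^nt(z,i).
$$
\end{defn}

To interpret this, think of $z$ as the means in units of $\eps$, and of $t(z,i)/\eps^2$ as the number of pulls spent on arm $i$ before accepting $z$. Then $e^{-g^2t(z,i)}$ is roughly the chance of overlooking that arm $i$ is really $g$ units better. Condition~\eqref{eq:kraft} is a union bound over the mistakes of this kind that change the answer. It involves only mistakes about a single arm, and it lets the allocation depend on all of $z$. Our first result is that an algorithm can nevertheless achieve this cost.

\begin{thm}\label{thm:upper}
For every $\F$, every $\eps\le\frac1{12}$, and every $\delta\le\frac16$,
$$
N(\F,\eps,\delta)=O\bigg(\frac{n\log(1/\delta)+H_{\lceil1/\eps\rceil}(\F)}{\eps^2}\bigg).
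$$
\end{thm}

Constant schedules already recover the earlier upper bounds. If no vector in $V_m$ has more than $b$ leaders, then $t\equiv\ln(2b)$ is a schedule, so
\begin{equation}\label{eq:simple}
H_m(\F)\le n\ln(2b).
\end{equation}
For prefixes, the leaders have distinct positive values, so $b\le\min\{m,n\}$. This gives the bound of~\cite{CSU17}. For intervals that can be hit by $\tau$ points, each hitting point accounts for at most one leader of each value on each side of it. So $b\le2\tau m$, which gives the bound $O(\frac n{\eps^2}\log\frac\tau{\eps\delta})$ of~\cite{BKR21}.

Our second result shows that Theorem~\ref{thm:upper} is optimal for each individual family.

\begin{thm}\label{thm:lower}
For every $\F$, every $\eps\le\frac1{12}$, and every $\delta\le\frac16$,
$$
N(\F,\eps,\delta)=\Omega\bigg(\frac{n\log(1/\delta)+H_{\lceil1/\eps\rceil}(\F)}{\eps^2}\bigg).
$$
\end{thm}

All hidden constants in this paper are absolute. The convex program in Definition~\ref{def:H} has exponential size, and we make no claim about running time for general families. It can, however, be evaluated by hand in cases of interest. The first shows that the plane behaves differently from the line.

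\begin{thm}\label{thm:plane}
Let $n=k2^k$ with $k\ge2$. There are $n$ points in the plane and a family $\F$ of lower-left quadrants, all containing a common point, such that for all $\eps\le\frac1{12}$ and $\delta\le\frac16$,
$$
N(\F,\eps,\delta)=\Theta\bigg(\frac n{\eps^2}\Big(\min\Big\{\frac1\eps,\log n\Big\}+\log\frac1\delta\Big)\bigg).
$$
\end{thm}

Thus the factor $\log(1/\eps)$ of the skyline problem can become $1/\eps$. No family has a worse dependence on $\eps$. Theorems~\ref{thm:upper} and~\ref{thm:lower}, with Lemma~\ref{lem:grid} below, give
$$
N(\F,\eps,\delta)=O\big(\eps^{-3}N(\F,\tfrac1{12},\tfrac16)+n\eps^{-2}\log\tfrac1\delta\big).
$$

The second application concerns a matroid $\M$ on the arms. Following Chen, Gupta, and Li~\cite{CGL16}, a basis $B$ is \emph{$\eps$-optimal} if it has maximum weight once $\eps$ is added to each of its means. Equivalently, $\mu_i\ge\mu_j-\eps$ whenever $B-i+j$ is a basis. Loops and coloops need no samples, so assume there are none. The \emph{balanced point} of $\M$ is the point $x$ of its base polytope that maximizes $\prod_ix_i$.

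\begin{thm}\label{thm:matroid}
Let $\M$ be a matroid on $n$ arms, without loops or coloops, with balanced point $x$. For $\eps\le\frac1{36}$ and $\delta\le\frac1{12}$, the worst-case expected number of pulls needed to find an $\eps$-optimal basis with probability $1-\delta$ is
$$
\Theta\bigg(\frac1{\eps^2}\sum_{i=1}^n\log\frac{n\min\{x_i,1-x_i\}}{\delta}\bigg).
$$
\end{thm}

If $\M$ has rank $r$, then $\sum_ix_i=r$. By concavity, our bound is never worse than the bound $O(\frac n{\eps^2}\log\frac r\delta)$ of~\cite{CGL16}. For choosing one arm from each of several disjoint groups of sizes $n_j\ge2$, it equals $\eps^{-2}\sum_jn_j\log\frac n{n_j\delta}$. With $\sqrt n$ pairs, one large group, and constant $\delta$, the saving is a factor of order $\log n$.

\subsection{Related Work}

The closest works are~\cite{CSU17} and~\cite{BKR21}. The lower bound of~\cite{BKR21} concerns the hardest families of intervals with a given hitting number, whereas ours applies to each family. For a single range, the answer $\Theta(\frac n{\eps^2}\log\frac1\delta)$ is due to~\cite{EMM06,MT04}. Disjoint ranges were studied by Gabillon et al.~\cite{GGLB11}, and overlapping ranges by Scarlett, Bogunovic, and Cevher~\cite{SBC19}. Their guarantees depend on the gaps between means, as do the general results of Chen et al.~\cite{CGLQW17}, and they do not determine the union-bound term studied here. For matroids, the bound of~\cite{CGL16} is tight on uniform matroids of rank at most $n/2$, by the lower bound of~\cite{KTAS12}.

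Several of our tools have well-known sources. Lemma~\ref{lem:exchange} is a weighted form of the sampling lemma behind randomized algorithms for linear programming and spanning trees~\cite{Cla95,KKT95,GW01}. Sampling and pruning was applied to bandits in~\cite{CGL16}. Our use of a schedule resembles the leave-one-out use of graph orientations in~\cite{HLW94}. Tests that spend more samples on an arm the longer it survives appear in~\cite{FRPU94,AW20}. The lower bound uses the change of measure of~\cite{KCG16}, and is similar in spirit to the general lower bound of Gu, Li, and Xu~\cite{GLX26} for noisy Boolean queries. The balanced point is Fujishige's lexicographically optimal base~\cite{Fuj80}.

\section{An Optimal Algorithm for $\eps$-Selection}

\subsection{Overview of the Algorithm}

The algorithm has three stages. The first finds a small set $W$ of arms with reliable lower bounds on their means. These give each arm $i$ a \emph{ceiling} $c_i$, a value that is already matched in every range containing $i$. The ceilings play the role of the running maximum in the skyline problem. We show that so few arms are far above their ceilings that we can afford to measure all of them accurately. The remaining task is to find those that matter.

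The second stage tests every arm cheaply against its ceiling and measures the arms that pass. Each arm far above its ceiling is found with constant probability, independently of the others. We record the results in a vector $z$.

The third stage tests the remaining arms again, giving arm $i$ a budget of about $t(z,i)+\log(1/\delta)$. Suppose arm $i$ was overlooked in the second stage and matters for some range. Then finding it would have been a promotion from $z$, and finding it was at least as likely as overlooking it. We can therefore charge a second failure on $i$ to the outcomes in which $i$ was found. Condition~\eqref{eq:kraft} ensures that no outcome is charged too much.

\subsection{Useful Algorithmic Subroutines}

Let $K=\lceil18/\eps\rceil$ and $\Lambda=\lceil\ln(n/\delta)\rceil$. Multiply all rewards by $K$, and write $\nu_i=K\mu_i$. A \emph{batch} consists of $K^2$ pulls of one arm. By Hoeffding's inequality, the average of $r$ batches deviates from $\nu_i$ by at least $u$ in a given direction with probability at most $e^{-2ru^2}$. Every call to a subroutine uses fresh samples.

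The subroutine $\measure(i)$ averages $\Lambda$ batches and rounds down. Its output lies in $\{0,\dots,K\}$, and it lies in $[\nu_i-2,\nu_i+1]$ except with probability $2e^{-2\Lambda}$.

The subroutine $\test(i,\theta,s)$, for an integer $s\ge1$, runs in rounds $k=0,1,\dots$. Round $k$ averages $s8^k$ fresh batches. If this average is below $\theta+2^{-k}$, the test \emph{fails}. Otherwise it \emph{passes} if $s8^k\ge\Lambda$, and continues if not.

\begin{lem}[\test]\label{lem:test}
The call $\test(i,\theta,s)$ has the following properties.
\begin{enumerate}
\item[(a)] If $\nu_i\le\theta-1$, it passes with probability at most $e^{-2\Lambda}$.
\item[(b)] If $\nu_i\ge\theta+1+u$ with $u\ge1$, it fails with probability at most $e^{-su^2}$.
\item[(c)] For every $\nu_i$, it uses $O(s+\Lambda\cdot\prob[\text{pass}])$ batches in expectation.
\end{enumerate}
\end{lem}

\begin{proof}
For (a), apply Hoeffding's inequality to the last round. For (b), the failure probability is at most $\sum_{k\ge0}e^{-2s8^ku^2}\le e^{-su^2}$.

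For (c), a passing run uses $O(s+\Lambda)$ batches, and a run that fails in round $k$ uses at most $2s8^k$. To fail in round $k\ge1$, the test must first survive round $k-1$, whose threshold is higher by $2^{-k}$. Depending on which side of the midpoint of these thresholds $\nu_i$ lies, a specified one of the two averages must deviate by at least $2^{-k-1}$. This has probability at most $\exp(-2\cdot8^{k-1}4^{-k-1})=\exp(-2^{k-4})$. Since $\sum_k8^k\exp(-2^{k-4})$ converges, failing runs contribute $O(s)$.
\end{proof}

\subsection{Useful Facts About Schedules}

We write $H_m$ for $H_m(\F)$. The first fact is that the grid size matters only up to constants.

\begin{lem}\label{lem:grid}
$H_m$ is nondecreasing in $m$, and $H_{am}\le aH_m+2n\ln a$ for every integer $a\ge1$.
\end{lem}

\begin{proof}
A schedule restricts to a schedule on any smaller grid, which proves the first statement. For the second, let $t$ be an optimal schedule on $V_m$. For $0\le s<a$, let $\phi_s(w)=\lfloor(w+s)/a\rfloor$, applied coordinatewise to vectors. On $V_{am}$ define
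$$
t'(z,i)=2\ln a+\sum_{s=0}^{a-1}t(\phi_s(z),i).
$$
Then $\sum_it'(z,i)\le aH_m+2n\ln a$.

Let $(z,i,g)$ be a promotion to $y$ by way of the range $R$, and put $w=\max_{R-i}y$, so that $z_i\le w<y_i$. Choose $s$ with $\phi_s(w)<\phi_s(w+1)$. Then $(\phi_s(z),i,g')$ is a promotion to $\phi_s(y)$ for some $1\le g'\le g$, and
$$
e^{-g^2t'(z,i)}\le a^{-2}e^{-g'^2t(\phi_s(z),i)}.
$$
For fixed $y$ and $s$, each promotion to $\phi_s(y)$ arises from at most $a$ values of $g$. Summing over the $a$ values of $s$ proves~\eqref{eq:kraft} for $t'$.
\end{proof}

The second fact is the charging argument from the overview.

\begin{lem}\label{lem:exchange}
Let $t$ be a schedule on $V_m$. Let $z\in V_m$ be random, with independent coordinates whose laws are $\pi_1,\dots,\pi_n$. Then
$$
\Ex\sum_{(i,g):\ (z,i,g)\text{ is a promotion}}\frac{\pi_i(z_i+g)}{\pi_i(z_i)}\,e^{-g^2t(z,i)}\le1.
$$
\end{lem}

\begin{proof}
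Let $\pi$ be the law of $z$. Multiplying the ratio by $\pi(z)$ gives $\pi(z+ge_i)$. Group the terms by $y=z+ge_i$. By~\eqref{eq:kraft}, the terms for $y$ sum to at most $\pi(y)$.
\end{proof}

\begin{lem}\label{lem:count}
Fix $w\in V_m$, a set $J$ of arms with $w_i<m$ for all $i\in J$, and $q\in(0,1)$. Obtain $z$ from $w$ by adding $1$ to each coordinate in $J$ independently with probability $q$. Let $U$ be the set of $i\in J$ such that $z_i=w_i$ and $(z,i,1)$ is a promotion. Then
$$
\Ex|U|\le\frac{4H_m}{\ln n}+\frac{n^{1/4}}q.
$$
\end{lem}

\begin{proof}
Let $t$ be an optimal schedule. Lemma~\ref{lem:exchange} gives $\Ex\sum_{i\in U}e^{-t(z,i)}\le1/q$. Every $u\ge0$ satisfies $1\le4u/\ln n+n^{1/4}e^{-u}$. Apply this with $u=t(z,i)$ and sum over $i\in U$.
\end{proof}

\subsection{The Algorithm}

Fix an optimal schedule $t$ on $V_{K+1}$, and let $H=H_{K+1}$. The procedure is Algorithm~\ref{alg:main}. The maximum of an empty set is taken to be $0$.

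\begin{algorithm}[ht]
\caption{}\label{alg:main}
\textbf{Input:} Sample access to the arms, the family $\F$, and parameters $\eps,\delta$.\\
\textbf{Output:} An $\eps$-selection.
\begin{algorithmic}[1]
\FORALL[Stage 1]{arms $i$}
  \STATE $X_i\leftarrow$ the average of one batch of arm $i$
  \STATE $\kappa_i\leftarrow\max\{0,\lfloor X_i\rfloor-3\}$
\ENDFOR
\STATE Form $Q$ by including each arm independently with probability $n^{-1/2}$
\STATE $W\leftarrow\emptyset$
\FORALL{$i$ with $\kappa_i\ge1$, by decreasing $\kappa_i$, with arms of $Q$ first among ties}
  \IF{some range containing $i$ is disjoint from $W$}
    \STATE Run $\test(i,\kappa_i,1)$, and add $i$ to $W$ if it passes
  \ENDIF
\ENDFOR
\STATE $c_i\leftarrow\min_{R\ni i}\max\{\kappa_j:j\in W\cap R\}$ for every $i$ \COMMENT{Ceilings}
\STATE $z\leftarrow c$ and $v\leftarrow(0,\dots,0)$ \COMMENT{$v$ holds the scores}
\FORALL[Stage 2]{arms $i$}
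  \IF{$i\in W$, or else $\test(i,c_i+6,1)$ passes}
    \STATE $v_i\leftarrow\measure(i)$ and $z_i\leftarrow\max\{c_i,v_i\}$
  \ENDIF
\ENDFOR
\FORALL[Stage 3]{arms $i$ not yet measured}
  \STATE $s_i\leftarrow\lceil5t(z,i)+5\ln(4/\delta)\rceil$
  \IF{$\test(i,c_i+6,s_i)$ passes}
    \STATE $v_i\leftarrow\measure(i)$
  \ENDIF
\ENDFOR
\RETURN for each range $R$, any arm $a_R\in R$ of maximum score
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

Imagine that the Stage~1 test of every arm is carried out in advance, and that the algorithm pays only for the tests it looks at. Let $y_i=\kappa_i$ if the test of arm $i$ passes, and $y_i=0$ otherwise. The vector $y$ has independent coordinates and is independent of $Q$.

Suppose $\max_Ry\ge1$, and let $j$ be the first arm of $R$ in the processing order with $y_j\ge1$. No earlier arm of $R$ entered $W$, so $j$ is tested and enters $W$. It also has the largest value of $y$ in $R$. Hence
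\begin{equation}\label{eq:witness}
\max\nolimits_Ry\text{ is either $0$ or is attained in }W\cap R,\qquad\text{and}\qquad c_i=\min_{R\ni i}\max\nolimits_Ry\ge y_i.
\end{equation}

Call arm $i$ \emph{exposed} if, after Stage~2, we have $i\notin W$, $z_i=c_i$, and $\nu_i>\max_Rz+14$ for some range $R\ni i$. Let $E$ be the event that the following all hold:
\begin{enumerate}
\item $y_i\le\nu_i+1$ for every $i$.
\item Every call $\measure(i)$ returns a value in $[\nu_i-2,\nu_i+1]$.
\item Every exposed arm is eventually measured.
\end{enumerate}

\begin{clm}\label{clm:whp}
$\prob[E]\ge1-\delta$.
\end{clm}

\begin{proof}
Each arm is measured at most once. By Lemma~\ref{lem:test}(a), the first two conditions fail with total probability at most $3ne^{-2\Lambda}\le\delta/2$.

For the third, condition on Stage~1. The coordinates of $z$ are then independent. Let $\pi_i$ be the law of $z_i$. Suppose $i$ is exposed, and let $d=\nu_i-c_i>14$. Call $g$ \emph{good} if $c_i+g\in[\nu_i-2,\nu_i+1]\cap\{0,\dots,K\}$. By Lemma~\ref{lem:test}(b) and the guarantee of \measure,
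$$
\sum_{g\text{ good}}\pi_i(c_i+g)\ge(1-e^{-49})(1-2e^{-2\Lambda})\ge\tfrac12.
$$

Arm $i$ leads no range $R$ in $z$. Indeed, by~\eqref{eq:witness}, either $z_i=c_i=0$, or some $j\in W\cap R$ has $z_j\ge y_j=\max_Ry\ge c_i=z_i$. On the other hand, for good $g$, arm $i$ leads in $z+ge_i$ the range that makes it exposed. So $(z,i,g)$ is a promotion.

A good $g$ satisfies $1\le g\le d+1$, and hence $(d-7)^2\ge g^2/5$. By Lemma~\ref{lem:test}(b), given the first two stages, the probability that $i$ is never measured is at most
$$
e^{-s_i(d-7)^2}\le\tfrac\delta4\,e^{-g^2t(z,i)}\qquad\text{for every good }g.
$$
Averaging over good $g$, this probability is at most
$$
\frac\delta2\sum_{g\text{ good}}\pi_i(z_i+g)\,e^{-g^2t(z,i)}.
$$
Now sum over the exposed arms and take the expectation over Stage~2. Since $\pi_i(z_i)\le1$, Lemma~\ref{lem:exchange} bounds the result by $\delta/2$.
\end{proof}

The next two claims complete the proof of Theorem~\ref{thm:upper}, because $K+1\le19\lceil1/\eps\rceil$ and so $H=O(H_{\lceil1/\eps\rceil}+n)$ by Lemma~\ref{lem:grid}.

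\begin{clm}\label{clm:correct}
If $E$ occurs, then in every range, every arm of maximum score is $\eps$-best.
\end{clm}

\begin{clm}\label{clm:cost}
Algorithm~\ref{alg:main} uses $O(n\log\frac1\delta+H)$ batches in expectation.
\end{clm}

\subsubsection{Correctness of Algorithm~\ref{alg:main} (Claim~\ref{clm:correct})}

\begin{proof}[Proof of Claim~\ref{clm:correct}]
Fix a range $R$. Every $j\in W$ is measured, so $v_j\ge\nu_j-2\ge y_j-3$. By~\eqref{eq:witness}, $\max_Rv\ge\max_Ry-3$. For $j\in R$, either $z_j=v_j$ or $z_j=c_j\le\max_Ry$. Therefore $\max_Rv\ge\max_Rz-3$.

Let $i$ be a best arm of $R$. There are two cases.

\textbf{Case 1:} $i$ is measured. Then $\max_Rv\ge\nu_i-2$.

\textbf{Case 2:} $i$ is never measured. Then $i\notin W$ and $z_i=c_i$, but $i$ is not exposed. So $\nu_i\le\max_Rz+14\le\max_Rv+17$.

Every arm $j$ has $v_j\le\nu_j+1$. In both cases, then, an arm $a$ of maximum score in $R$ has $\nu_a\ge\nu_i-18$. Dividing by $K$ gives $\mu_a\ge\mu_i-\eps$.
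\end{proof}

\subsubsection{Efficiency of Algorithm~\ref{alg:main} (Claim~\ref{clm:cost})}

Let $b$ be the largest number of leaders of a vector in $V_{K+1}$. Let $Y=\{i:\nu_i>c_i+5\}$ be the set of arms far above their ceilings. We first deduce the claim from the following lemma, and then prove the lemma.

\begin{lem}\label{lem:few}
Each of $b$, $\Ex|W|$, and $\Ex|Y|$ is $O(H/\ln n+n^{3/4})$.
\end{lem}

\begin{proof}[Proof of Claim~\ref{clm:cost}]
The averages $X_i$ use $n$ batches. Whether a test is run, and with which parameters, is decided before its samples are seen. So Lemma~\ref{lem:test}(c) applies to each test conditionally. The parameters $s$ of all the tests sum to at most $5H+O(n\log\frac1\delta)$.

Exactly $|W|$ of the tests run in Stage~1 pass. By Lemma~\ref{lem:test}(a), the expected number that pass in Stages~2 and~3 is at most $2\Ex|Y|+2ne^{-2\Lambda}\le2\Ex|Y|+1$. Every measured arm has passed a test. Hence the expected number of batches is
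$$
O\Big(H+n\log\tfrac1\delta+\Lambda\big(\Ex|W|+\Ex|Y|+1\big)\Big).
$$
We have $\Lambda\le\ln n+\ln\frac1\delta+1$. Use Lemma~\ref{lem:few} for the term $\ln n$, and $|W|,|Y|\le n$ for the other two terms.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:few}]
\textbf{The number of leaders.} Let $I$ be the set of leaders of some vector, with $|I|=b$. For each $i\in I$, fix a range $R_i$ that it leads. Let $u\in V_{K+1}$ be coordinatewise minimal subject to each $i\in I$ leading $R_i$. Then each $R_i$ contains an arm $j(i)$ with $u_{j(i)}=u_i-1$, since otherwise $u_i$ could be lowered.

Obtain $z'$ from $u$ by lowering each coordinate in $I$ by one, independently with probability $\frac12$. With probability at least $\frac14$, arm $i$ is lowered and $j(i)$ is not. In that case $(z',i,1)$ is a promotion. Lemma~\ref{lem:count} gives $b/4\le4H/\ln n+2n^{1/4}$.

\medskip
\textbf{The size of $W$.} Condition on $\kappa$ and $y$, and let $z'=y+\mathbf 1_Q\in V_{K+1}$. Consider $i\in W\setminus Q$. Let $R\ni i$ be a range that was disjoint from $W$ when $i$ was processed.

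Suppose some $j\in R$ has $z'_j>y_i$. Then either $y_j>y_i$, or $y_j=y_i$ and $j\in Q$. In both cases $y_j=\kappa_j\ge1$ and $j$ precedes $i$. Since $R$ was disjoint from $W$ at that time, $j$ was tested and entered $W$, which is a contradiction.

Hence $i$ leads $R$ in $z'+e_i$. So either $i$ is a leader of $z'$, or $(z',i,1)$ is a promotion. Lemma~\ref{lem:count} with $q=n^{-1/2}$ gives
$$
\Ex|W|\le\sqrt n+b+4H/\ln n+n^{3/4}.
$$

\textbf{The size of $Y$.} With probability at least $1-2e^{-2}$ we have $|X_i-\nu_i|<1$. In that case $\kappa_i>\nu_i-5$, and either $\kappa_i=0$ or $\kappa_i\le\nu_i-2$. By Lemma~\ref{lem:test}(b),
$$
\prob[y_i>\nu_i-5]\ge(1-2e^{-2})(1-e^{-1})\ge\tfrac13.
$$
Let $y'_i$ be an independent copy of $y_i$. Then $\prob[i\in Y]\le3\,\prob[y_i'>c_i]$. If $y'_i>c_i$, then by~\eqref{eq:witness} arm $i$ is a leader of the vector obtained from $y$ by replacing $y_i$ with $y'_i$. That vector has the same law as $y$. Therefore
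$$
\Ex|Y|\le3\sum_i\prob[i\text{ is a leader of }y]\le3b,
$$
which completes the proof.
\end{proof}

\section{A Sample Complexity Lower Bound for $\eps$-Selection}

We prove Theorem~\ref{thm:lower} by turning the expected pull counts of any correct algorithm into a schedule. We need the following standard tool.

\begin{lem}[Consequence of {\cite[Lemma 1]{KCG16}}]\label{lem:change}
Let $\mu,\mu'$ be Bernoulli instances with means in $[\frac14,\frac34]$. Consider an algorithm that halts almost surely on both, and let $T_i$ be its expected number of pulls of arm $i$ on $\mu$. Put $\Delta=6\sum_iT_i(\mu_i-\mu'_i)^2$, and let $A$ be an event determined by the output.
\begin{enumerate}
\item[(a)] If $\prob_\mu[A]\ge\frac12$, then $\prob_{\mu'}[A]\ge\frac14e^{-2\Delta}$.
\item[(b)] If $\prob_\mu[A]\ge1-\delta$ and $\prob_{\mu'}[A]\le\delta\le\frac16$, then $\Delta\ge\frac12\ln\frac1\delta$.
\end{enumerate}
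\end{lem}

\begin{proof}
The cited lemma states that $\sum_iT_i\operatorname{kl}(\mu_i,\mu'_i)\ge\operatorname{kl}(\prob_\mu[A],\prob_{\mu'}[A])$, where $\operatorname{kl}$ is binary relative entropy. The left side is at most $\Delta$, because $\operatorname{kl}(p,q)\le\frac{(p-q)^2}{q(1-q)}$. For (a), use $\operatorname{kl}(p,q)\ge p\ln\frac1q-\ln2$. For (b), use $\operatorname{kl}(1-\delta,\delta)\ge\frac12\ln\frac1\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Fix a correct algorithm that makes at most $T$ pulls in expectation on every instance. Let $m=\lfloor1/(12\eps)\rfloor\ge1$. For $z\in V_m$ and $\xi\in\{0,1\}^n$, let $(z,\xi)$ denote the Bernoulli instance with means
$$
\mu_i=\tfrac14+2\eps(2z_i+\xi_i)\in[\tfrac14,\tfrac34].
$$
The vector $\xi$ is uniformly random and serves to break ties. Let $T_i(z,\xi)$ be the expected number of pulls of arm $i$, and let $T_i(z)=\Ex_\xi T_i(z,\xi)$. If $j$ leads $R$ in $z$, then $j$ is the only $\eps$-best arm of $R$, whatever $\xi$ is.

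\medskip
\textbf{The confidence term.} For each arm $i$, fix a range $R\ni i$ and another arm $j\in R$. With probability $\frac14$ we have $\xi_i=0$ and $\xi_j=1$. A correct output then has $a_R\ne i$ on $(0,\xi)$, and $a_R=i$ on $(e_i,\xi)$. Lemma~\ref{lem:change}(b) gives $96\eps^2T_i(0,\xi)\ge\frac12\ln\frac1\delta$. Averaging over $\xi$ and summing over $i$,
\begin{equation}\label{eq:conf}
768\eps^2T\ge n\ln\tfrac1\delta.
\end{equation}

\textbf{The entropy term.} Fix $y\in V_m$. Let $A_i$ be the event that both of the following hold:
\begin{enumerate}
\item $a_R\ne i$ for some range $R$ that $i$ leads in $y$.
\item $a_R=j$ whenever an arm $j\ne i$ leads $R$ in $y$.
\end{enumerate}
These events are disjoint. So the numbers $p_i=\Ex_\xi\prob_{(y,\xi)}[A_i]$ sum to at most $1$.

Let $(z,i,g)$ be a promotion to $y$. Some range $R$ that $i$ leads in $y$ contains an arm $j\ne i$ with $z_j\ge z_i$. Let $G$ be the event that $\xi_i=0$ and $\xi_j=1$. On $G$, arm $i$ is not $\eps$-best in $R$ for the instance $(z,\xi)$. Also, every range led in $y$ by an arm other than $i$ has the same leader in $z$. So on $G$, every correct output for $(z,\xi)$ lies in $A_i$. Lemma~\ref{lem:change}(a) gives
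$$
\prob_{(y,\xi)}[A_i]\ge\tfrac14\exp\big(-192\eps^2g^2T_i(z,\xi)\big)\qquad\text{on }G.
$$
Since $\prob[G]=\frac14$, we have $\Ex[T_i(z,\xi)\mid G]\le4T_i(z)$. By Jensen's inequality,
$$
p_i\ge\tfrac1{16}\exp\big(-768\eps^2g^2T_i(z)\big).
$$

Now set $t(z,i)=768\eps^2T_i(z)+3$. The sum in~\eqref{eq:kraft} is at most $\sum_i16p_i\sum_{g\ge1}e^{-3g^2}\le1$. Thus $t$ is a schedule, and $H_m\le768\eps^2T+3n$. Finally, $\lceil1/\eps\rceil\le24m$, so Lemma~\ref{lem:grid} gives $H_{\lceil1/\eps\rceil}=O(\eps^2T+n)$. Together with~\eqref{eq:conf}, this proves the theorem.
\end{proof}

\section{Tight Bounds for Quadrants and Matroids}

\subsection{Quadrants in the Plane (Theorem~\ref{thm:plane})}

\begin{proof}[Proof of Theorem~\ref{thm:plane}]
Let $w=2^k$, and split the arms into blocks $B_1,\dots,B_k$ of size $w$. Place the $a$-th arm of $B_j$ at the point $(jw+a,\ jw+w+1-a)$. For $i\in B_j$ with $j\ge2$, the closed lower-left quadrant with corner at $i$ is
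$$
R_i=\{i\}\cup B_1\cup\dots\cup B_{j-1}.
$$
Let $\F$ consist of these ranges. They all contain $B_1$. By Theorems~\ref{thm:upper} and~\ref{thm:lower}, it suffices to show that $H_m+n=\Theta(n\min\{m,k\})$.

\medskip
\textbf{Upper bound.} On $V_1$, let $t(z,i)=\ln w$ if $i$ lies in the first block where $z$ has a $1$, and let $t(z,i)=0$ otherwise. All leaders of $y\in V_1$ lie in the first block where $y$ has a $1$. If that block has a single $1$, there is at most one promotion to $y$. Otherwise there are at most $w$ promotions, each contributing $1/w$ to~\eqref{eq:kraft}. So $H_1\le w\ln w\le n$. Lemma~\ref{lem:grid} now gives $H_m=O(nm)$, and~\eqref{eq:simple} gives $H_m=O(nk)$.

\medskip
\textbf{Lower bound.} Let $h=\min\{m,k-1\}$. For $2\le j\le h+1$, choose the coordinates of $z$ in $B_j$ independently and uniformly from $\{j-2,j-1\}$. Set all other coordinates to $0$.

Fix an arm $i$ in one of these $h$ blocks, say $B_j$. With probability at least $\frac14$, both $i$ and the first arm of $B_{j-1}$ have value $j-2$. Then $(z,i,1)$ is a promotion by way of $R_i$. Lemma~\ref{lem:count} gives $hw/4\le4H_m/\ln n+2n^{1/4}$. Since $w\ln n\ge n\ln2$, we get $H_m+n=\Omega(nh)$.
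\end{proof}

\subsection{Matroid Bases (Theorem~\ref{thm:matroid})}

We first record some properties of the balanced point. By first-order optimality, a positive point $x$ of the base polytope is balanced exactly when it maximizes the linear function $w\mapsto\sum_iw_i/x_i$ over that polytope. By the greedy theorem~\cite{Edm71}, this is equivalent to
\begin{equation}\label{eq:tight}
\sum_{i\in L}x_i=\rk(L)\qquad\text{for every set of the form }L=\{i:x_i\le\lambda\}.
\end{equation}
In particular, $\sum_{i\in I}1/x_i\le n$ for every independent set $I$, and so $nx_i\ge1$.

By~\eqref{eq:tight}, an arm with $x_i=1$ would be a coloop. Thus $1-x$ is positive, and~\eqref{eq:tight} shows that it is the balanced point of the dual matroid $\M^*$. Likewise, $x$ restricts to the balanced point of $\M|L$ for each set $L$ in~\eqref{eq:tight}. We will also use the fact that a circuit and a cocircuit never meet in exactly one element.

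\begin{lem}\label{lem:cocircuits}
Let $\F$ be the family of cocircuits of a matroid on $n$ arms with no loops or coloops, and let $x$ be its balanced point. For every $m\ge1$,
$$
\tfrac16\sum_i\ln(nx_i)-n\ \le\ H_m(\F)\ \le\ \sum_i\ln(2nx_i).
$$
\end{lem}

\begin{proof}
\textbf{Upper bound.} The leaders of any $y$ are independent. Indeed, if they contained a circuit, the cocircuit led by an element of least value in that circuit would contain a second element of the circuit, which is impossible. Since $\sum_{g\ge1}(2nx_i)^{-g^2}\le1/(nx_i)$, the function $t(z,i)=\ln(2nx_i)$ is a schedule.

\medskip
\textbf{Lower bound.} It suffices to treat $m=1$. Let $\lambda_1<\lambda_2<\cdots$ be the distinct coordinates of $x$. Put $L_j=\{i:x_i\le\lambda_j\}$ and $L_0=\emptyset$. Let $\M_j=(\M|L_j)/L_{j-1}$, and let $n_j$ be its number of elements. By~\eqref{eq:tight}, $\M_j$ has rank $r_j=\lambda_jn_j$, and any $\ell$ of its elements have rank at least $\lambda_j\ell$. So an independent set of size at most $k_j=\lfloor r_j/2\rfloor$ spans at most $n_j/2$ elements of $\M_j$.

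Independently for each $j$, draw an independent set $I_j$ of $\M_j$ of size at most $k_j+1$, with probability proportional to $\lambda_j^{|I_j|}$. By double counting, the sets of size $k_j+1$ have at most $\lambda_jn_j/(k_j+1)\le2$ times the total weight of the sets of size $k_j$. So $|I_j|\le k_j$ with probability at least $\frac13$.

The union $I=\bigcup_jI_j$ is independent in $\M$. Let $\pi$ be its law, and let $U$ be the set of $i\notin I$ with $\pi(I+i)>0$. By the above, $U$ contains at least $n_j/6$ elements of $\M_j$ in expectation.

For $i\in U$, the set $I+i$ is independent, so some cocircuit contains $i$ and avoids $I$. Hence $(\mathbf1_I,i,1)$ is a promotion. Moreover $\pi(I+i)=x_i\pi(I)$. For any schedule $t$, grouping terms by $I+i$ as in Lemma~\ref{lem:exchange} gives
$$
\Ex\sum_{i\in U}x_ie^{-t(\mathbf1_I,i)}\le1.
$$
Every real $u$ satisfies $u\ge\ln(nx_i)-nx_ie^{-u}$. Applying this with $u=t(\mathbf1_I,i)$ yields $\Ex\sum_{i\in U}t(\mathbf1_I,i)\ge\frac16\sum_i\ln(nx_i)-n$.
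\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:matroid}]
Define
$$
u_i=\min\{x_i,1-x_i\},\qquad\sigma=\sum_iu_i,\qquad\Phi=\sum_i\ln\frac{nu_i}\delta.
$$
Since $u_i\ln n\le\ln(nu_i)+1$, we have $\sigma\ln(n/\delta)=O(\Phi)$.

Let $D=\{i:x_i\le\frac12\}$ and $S=[n]\setminus D$. The matroids $\M|D$ and $\M^*|S$ have balanced points $u|_D$ and $u|_S$. So they have no loops or coloops, and their ranks sum to $\sigma$. If one of them is empty, we ignore it. Note that $|D|\ln\frac n{|D|}+|S|\ln\frac n{|S|}\le n\ln2$. By Theorems~\ref{thm:upper} and~\ref{thm:lower} and Lemma~\ref{lem:cocircuits}, the selection problems for the cocircuits of these two matroids have total complexity $\Theta(\Phi/\eps^2)$.

\medskip
\textbf{Upper bound.} Run Algorithm~\ref{alg:main} on the cocircuits of $\M|D$, and let $B_D$ be a basis of maximum score. Each arm of $B_D$ has maximum score in its fundamental cocircuit. By Claims~\ref{clm:whp} and~\ref{clm:correct}, $B_D$ is $\eps$-optimal with probability at least $1-\delta$. In the same way, obtain an $\eps$-optimal basis $B_S$ of $\M^*|S$ for the means $1-\mu$.

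Next, estimate all $\sigma$ arms of $B_D\cup B_S$ to within $\eps/2$, with failure probability $\delta$. Among the bases of $\M$ that contain $S\setminus B_S$ and avoid $D\setminus B_D$, return one that maximizes the sum of these estimates. The total expected cost is $O(\Phi/\eps^2)$.

Suppose all three steps succeed. Let $\mu'$ equal the estimates on $B_D\cup B_S$, equal $\mu-2\eps$ on $D\setminus B_D$, and equal $\mu+2\eps$ on $S\setminus B_S$. Under $\mu'$, each arm of $D\setminus B_D$ is the strict minimum of its fundamental circuit with respect to $B_D$. So it lies in no $\mu'$-optimal basis of $\M$. Dually, each arm of $S\setminus B_S$ is the strict maximum of a cocircuit of $\M$, so it lies in every $\mu'$-optimal basis. The returned basis is therefore $\mu'$-optimal, and hence $4\eps$-optimal for $\mu$. Rescaling $\eps$ and $\delta$ proves the upper bound.

\medskip
\textbf{Lower bound.} Fix a correct algorithm that makes at most $T$ pulls in expectation. For a basis $B$, let $\mu^B$ be the Bernoulli instance with means $\frac12+2\eps\mathbf1_B$. Its only $\eps$-optimal basis is $B$. Let $T_i(B)$ be the expected number of pulls of arm $i$ on this instance. We proceed in three steps.

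First, $B$ ceases to be $\eps$-optimal if one arm outside it is raised by $4\eps$, or one arm inside it is lowered by $4\eps$. This uses the absence of loops and coloops. Lemma~\ref{lem:change}(b), applied to each arm, gives $n\ln\frac1\delta=O(\eps^2T)$.

Second, on each instance the output probabilities sum to at most $1$. By averaging, some basis $B$ satisfies $\sum_{B'}\prob_{\mu^{B'}}[\text{output }B]\le1$. Lemma~\ref{lem:change}(a) then gives
$$
\sum_{i\in B,\ j\notin B:\ B-i+j\text{ is a basis}}\exp\big(-48\eps^2(T_i(B)+T_j(B))\big)\le4.
$$
The sums $\sum_{i\in B}(1-x_i)$ and $\sum_{i\notin B}x_i$ are equal, and together they are at least $\sigma$. Since $x$ is a convex combination of bases, some basis $B'$ has $h=|B\setminus B'|\ge\sigma/2$. Brualdi's theorem~\cite{Bru69} gives a bijection $f:B\setminus B'\to B'\setminus B$ such that every $B-i+f(i)$ is a basis. Restricting the sum to these $h$ disjoint pairs and applying Jensen's inequality, we get $48\eps^2T\ge h\ln(h/4)$. With the first step, this shows that
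\begin{equation}\label{eq:sigma}
\sigma\ln(\sigma/\delta)=O(\eps^2T).
\end{equation}

Third, we use the algorithm to solve the selection problem for the cocircuits of $\M|D$. Replace each reward $X$ in $D$ by $(1+X)/2$, and give the arms of $S$ reward $0$. An $\eps$-optimal basis of $\M$ then meets $D$ in a basis $B_D$ of $\M|D$ that is $2\eps$-optimal for the original means.

Every cocircuit $R$ of $\M|D$ has a $2\eps$-best arm in $B_D$. Indeed, if its best arm lies outside $B_D$, then the fundamental circuit of that arm meets $R$ in such an arm. So estimating the at most $\sigma$ arms of $B_D$ to within $\eps/2$ gives a $3\eps$-selection with probability at least $1-2\delta$. By~\eqref{eq:sigma}, the total cost is $O(T)$.

Complementing bases and rewards turns the algorithm into one for $\M^*$, so the same argument applies to $\M^*|S$. Since $3\eps\le\frac1{12}$ and $2\delta\le\frac16$, the two selection problems together need $\Omega(\Phi/\eps^2)$ pulls. Hence $T=\Omega(\Phi/\eps^2)$.
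\end{proof}

\begin{thebibliography}{GGLB11}

\bibitem[AW20]{AW20}
S.~Assadi and C.~Wang.
Exploration with limited memory: streaming algorithms for coin tossing, noisy comparisons, and multi-armed bandits.
In \emph{STOC}, 2020.

\bibitem[BKR21]{BKR21}
S.~Barman, R.~Krishnamurthy, and S.~Rahul.
Optimal algorithms for range searching over multi-armed bandits.
In \emph{IJCAI}, 2021. arXiv:2105.01390.

\bibitem[Bru69]{Bru69}
R.~A. Brualdi.
Comments on bases in dependence structures.
\emph{Bulletin of the Australian Mathematical Society}, 1969.

\bibitem[CGL16]{CGL16}
L.~Chen, A.~Gupta, and J.~Li.
Pure exploration of multi-armed bandit under matroid constraints.
In \emph{COLT}, 2016.

\bibitem[CGL$^+$17]{CGLQW17}
L.~Chen, A.~Gupta, J.~Li, M.~Qiao, and R.~Wang.
Nearly optimal sampling algorithms for combinatorial pure exploration.
In \emph{COLT}, 2017. arXiv:1706.01081.

\bibitem[Cla95]{Cla95}
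K.~L. Clarkson.
Las Vegas algorithms for linear and integer programming when the dimension is small.
\emph{Journal of the ACM}, 1995.

\bibitem[CSU17]{CSU17}
A.~Cheu, R.~Sundaram, and J.~Ullman.
Skyline identification in multi-armed bandits.
arXiv:1711.04213, 2017.

\bibitem[Edm71]{Edm71}
J.~Edmonds.
Matroids and the greedy algorithm.
\emph{Mathematical Programming}, 1971.

\bibitem[EMM06]{EMM06}
E.~Even-Dar, S.~Mannor, and Y.~Mansour.
Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems.
\emph{Journal of Machine Learning Research}, 2006.

\bibitem[FRPU94]{FRPU94}
U.~Feige, P.~Raghavan, D.~Peleg, and E.~Upfal.
Computing with noisy information.
\emph{SIAM Journal on Computing}, 1994.

\bibitem[Fuj80]{Fuj80}
S.~Fujishige.
Lexicographically optimal base of a polymatroid with respect to a weight vector.
\emph{Mathematics of Operations Research}, 1980.

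\bibitem[GGLB11]{GGLB11}
V.~Gabillon, M.~Ghavamzadeh, A.~Lazaric, and S.~Bubeck.
Multi-bandit best arm identification.
In \emph{NIPS}, 2011.

\bibitem[GLX26]{GLX26}
Y.~Gu, X.~Li, and Y.~Xu.
A unified lower bound on the noisy query complexity of Boolean functions.
arXiv:2606.11448, 2026.

\bibitem[GW01]{GW01}
B.~G\"artner and E.~Welzl.
A simple sampling lemma: analysis and applications in geometric optimization.
\emph{Discrete \& Computational Geometry}, 2001.

\bibitem[HLW94]{HLW94}
D.~Haussler, N.~Littlestone, and M.~K. Warmuth.
Predicting $\{0,1\}$-functions on randomly drawn points.
\emph{Information and Computation}, 1994.

\bibitem[KCG16]{KCG16}
E.~Kaufmann, O.~Capp\'e, and A.~Garivier.
On the complexity of best-arm identification in multi-armed bandit models.
\emph{Journal of Machine Learning Research}, 2016.

\bibitem[KKT95]{KKT95}
D.~R. Karger, P.~N. Klein, and R.~E. Tarjan.
A randomized linear-time algorithm to find minimum spanning trees.
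\emph{Journal of the ACM}, 1995.

\bibitem[KTAS12]{KTAS12}
S.~Kalyanakrishnan, A.~Tewari, P.~Auer, and P.~Stone.
PAC subset selection in stochastic multi-armed bandits.
In \emph{ICML}, 2012.

\bibitem[MT04]{MT04}
S.~Mannor and J.~N. Tsitsiklis.
The sample complexity of exploration in the multi-armed bandit problem.
\emph{Journal of Machine Learning Research}, 2004.

\bibitem[SBC19]{SBC19}
J.~Scarlett, I.~Bogunovic, and V.~Cevher.
Overlapping multi-bandit best arm identification.
In \emph{ISIT}, 2019.

\end{thebibliography}

\end{document}
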